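# A Short Proof of Soundness and Tightness for Iterative Semidefinite Verification of Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem of Lan, Zheng, and Lomuscio (2023) on the verification of neural networks (NNs) by semidefinite programs (SDPs). The theorem states that the bounds computed by their iterative algorithm lie between the values of a convex and a non-convex relaxation, and converge to the latter. We complete a square in the auxiliary objective and compare each iterate with one fixed optimal point. The resulting inequality shows that the bounds interlace with the parameters of the algorithm. Soundness and monotonicity are then immediate, and convergence follows by counting steps. The same count also gives iteration bounds.

## Introduction

Incomplete verifiers certify the robustness of a NN by finding a positive lower bound on its classification margin. SDP relaxations provide such bounds (Raghunathan, Steinhardt, and Liang 2018). The `LayerSDP` relaxation (Batten et al. 2021) uses one matrix for each pair of adjacent layers and includes the triangle cuts of Ehlers (2017).

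Non-convex constraints can reduce the gap left by an SDP relaxation (Luo, Bai, and Peng 2019; Ma and Sojoudi 2020). Lan, Zheng, and Lomuscio (2023) add one such constraint to each matrix of `LayerSDP`. Their algorithm `IterSDP` treats the resulting problem through a sequence of convex SDPs that depend on a scalar parameter. Their Theorem 5 states that the algorithm is sound and convergent. Its proof, the only one we know of, is built on three preparatory results, which the conference paper states without proof. These give four properties of the auxiliary optimal value (Proposition 2), bounds and convergence for the parameters (Lemma 3), and three properties of the auxiliary solution as the parameter varies (Proposition 4).

The closest earlier idea is the least-squares method of Morrison (1968), developed further by Kowalik, Osborne, and Ryan (1969). That method minimises a constraint penalty plus the squared distance of the objective from a target, and raises the target by the square root of the minimum. We show that `IterSDP` has this form, with the extra constraint that the objective is at least the target. Comparing with an optimal point to prevent overshooting is the classical argument for Morrison's update. Compactness is likewise standard in the convergence theory of penalty methods (Fiacco and McCormick 1968). We borrow both ideas, but assume no result from these works.

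In this paper, we observe that the extra constraint places each computed bound between two consecutive targets. This makes it unnecessary to study how a minimiser depends on the parameter, to compare two auxiliary problems, or to analyse the targets and the bounds separately. One displayed inequality replaces the three preparatory results. The only outside facts used are basic properties of positive semidefinite (PSD) matrices and the attainment of minima on compact sets.

## Preliminaries

We write $\mathbb{I}_b=\{0,\ldots,b\}$, which is empty for $b<0$. The symbol $\odot$ is the entrywise product, and $\operatorname{diag}(X)$ is the vector of diagonal entries of $X$.

Consider a ReLU network with $L\ge1$ hidden layers, weights $W_i\in\mathbb{R}^{n_{i+1}\times n_i}$ and biases $b_i\in\mathbb{R}^{n_{i+1}}$. A verification instance is the problem

$$
\begin{aligned}
\gamma^*:=\min_{x_0,\ldots,x_L}\quad & c^{\mathsf T}x_L+c_0\\
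\text{subject to}\quad & x_{i+1}=\operatorname{ReLU}(W_ix_i+b_i),\quad i\in\mathbb{I}_{L-1},\\
& l_i\le x_i\le u_i,\quad i\in\mathbb{I}_L,
\end{aligned}\tag{1}
$$

where $[l_0,u_0]$ is the box of perturbed inputs and the remaining $l_i,u_i$ are activation bounds. As in (Lan, Zheng, and Lomuscio 2023), the instance is assumed feasible throughout.

The instance comes with valid pre-activation bounds $\hat l_{i+1}\le W_ix_i+b_i\le\hat u_{i+1}$. Neuron $j$ of layer $i+1$ is *strictly active* if $\hat l_{i+1}(j)\ge0$. Let $\kappa_i(j)$ be the slope of the chord of ReLU over $[\hat l_{i+1}(j),\hat u_{i+1}(j)]$. If this interval is a point, the slope is taken to be $1$ for a strictly active neuron and $0$ otherwise. By convexity, the map

$$
T_i(z):=\kappa_i\odot(z-\hat l_{i+1})+\operatorname{ReLU}(\hat l_{i+1})\tag{2}
$$

bounds $\operatorname{ReLU}(z)$ from above on $[\hat l_{i+1},\hat u_{i+1}]$. It is the identity in each strictly active coordinate.

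## The Convex Relaxation and Its Non-convex Enhancement

This section recalls the two relaxations that appear in the theorem.

**Convex Layer SDP.** Let $P=(P_0,\ldots,P_{L-1})$, where the symmetric matrix $P_i$ stands for the outer product of $[1,x_i^{\mathsf T},x_{i+1}^{\mathsf T}]^{\mathsf T}$ with itself. We write $P_i[z]$ for the block that stands for $z$, and $\mathbf{x}_i$ for the first column of $P_i$. Let $\mathcal F$ be the set of all $P$ such that, for $i\in\mathbb{I}_{L-1}$,

$$P_i\succeq0,\qquad P_i[1]=1,\qquad P_i[x_{i+1}]\ge0,\tag{3a}$$

$$W_iP_i[x_i]+b_i\le P_i[x_{i+1}]\le T_i(W_iP_i[x_i]+b_i),\tag{3b}$$

$$\operatorname{diag}(P_i[x_hx_h^{\mathsf T}])\le(l_h+u_h)\odot P_i[x_h]-l_h\odot u_h,\quad h\in\{i,i+1\},\tag{3c}$$

$$\operatorname{diag}\big(P_i[x_{i+1}x_{i+1}^{\mathsf T}]-W_iP_i[x_ix_{i+1}^{\mathsf T}]\big)=b_i\odot P_i[x_{i+1}],\tag{3d}$$

$$P_i[\bar x_{i+1}\bar x_{i+1}^{\mathsf T}]=P_{i+1}[\bar x_{i+1}\bar x_{i+1}^{\mathsf T}]\quad\text{if } i\le L-2,\tag{3e}$$

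where $\bar x_{i+1}=[1,x_{i+1}^{\mathsf T}]^{\mathsf T}$. The original formulation lists (3c) once per layer, which is equivalent by (3e). With $g(P):=c^{\mathsf T}P_{L-1}[x_L]+c_0$, the convex relaxation is

$$\gamma^*_{\text{LayerSDP}}:=\min\{g(P):P\in\mathcal F\}.\tag{4}$$

**Non-convex Layer SDP.** Fix any scalars $\delta_0,\ldots,\delta_{L-2}$. Let $a_i\in\{0,1\}^{n_{i+1}}$ indicate the strictly active neurons of layer $i+1$. In closed form, the vectors built by Algorithm 1 of (Lan, Zheng, and Lomuscio 2023) are

$$
\begin{aligned}
v_i&=[\,\delta_i+a_i^{\mathsf T}b_i,\ \ a_i^{\mathsf T}W_i,\ \ -a_i^{\mathsf T}\,]^{\mathsf T},\quad i\in\mathbb{I}_{L-2},\\
v_{L-1}&=[\,a_{L-1}^{\mathsf T}b_{L-1},\ \ a_{L-1}^{\mathsf T}W_{L-1},\ \ c^{\mathsf T}-a_{L-1}^{\mathsf T}\,]^{\mathsf T}.
\end{aligned}\tag{5}
$$

With $q_i(P):=v_i^{\mathsf T}(P_i-\mathbf{x}_i\mathbf{x}_i^{\mathsf T})v_i$, the non-convex relaxation is

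$$\gamma^*_{\text{ncvxSDP}}:=\min\{g(P):P\in\mathcal F,\ q_i(P)=0,\ i\in\mathbb{I}_{L-1}\}.\tag{6}$$

## A Direct Analysis of the Iterative Algorithm

We first rewrite the auxiliary problem solved at each iteration. We then state the algorithm, prove the theorem and count iterations.

**Auxiliary SDP Problem.** Fix $\alpha>0$ and put $J_i:=v_i^{\mathsf T}P_iv_i-2\delta_iv_i^{\mathsf T}\mathbf{x}_i+\delta_i^2$. For a given parameter $\delta_{L-1}$, the auxiliary SDP is

$$
\begin{aligned}
\gamma^*_{\text{auxSDP}}:=\min_{P\in\mathcal F}\quad & J_{L-1}+\alpha\sum_{i=0}^{L-2}J_i\\
\text{subject to}\quad & v_i^{\mathsf T}\mathbf{x}_i=\delta_i,\quad i\in\mathbb{I}_{L-2},\\
& v_{L-1}^{\mathsf T}\mathbf{x}_{L-1}\ge\delta_{L-1}.
\end{aligned}\tag{7}
$$

We call $t:=\delta_{L-1}+c_0$ the *target* and $R:=q_{L-1}+\alpha\sum_{i=0}^{L-2}q_i$ the *residual*. Lemma 1 collects everything we need from the definitions.

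**Lemma 1.** *The following hold.*

1) *$\mathcal F$ is compact. On $\mathcal F$ we have $R\ge0$, with equality exactly at the feasible points of* (6).

2) *Problem* (6) *has a minimiser $P^\star$, and $\gamma^*_{\text{LayerSDP}}\le\gamma^*_{\text{ncvxSDP}}\le\gamma^*$.*

3) *On $\mathcal F$ we have $v_{L-1}^{\mathsf T}\mathbf{x}_{L-1}+c_0=g(P)$, and* (7) *is the problem*

$$\min\{(g(P)-t)^2+R(P):\ P\in\mathcal F,\ g(P)\ge t\}.\tag{8}$$

*Proof.* 1) Taking a Schur complement in (3a) gives $P_i\succeq\mathbf{x}_i\mathbf{x}_i^{\mathsf T}$. Hence each $q_i\ge0$, which proves the claim about $R$. Let $s$ be a diagonal entry of $P_i$ other than $P_i[1]$, and let $m$ be the entry of $\mathbf{x}_i$ in the same row. With (3c) we get $m^2\le s\le(l+u)m-lu$, where $l,u$ are the bounds for that coordinate. Thus $m\in[l,u]$ and $s$ is bounded. The diagonal of a PSD matrix bounds all its entries, so the closed set $\mathcal F$ is compact.

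2) The outer products formed from any feasible point of (1) satisfy (3a)–(3e), make every $q_i$ zero, and preserve the objective value. So the feasible set of (6) is a non-empty compact subset of $\mathcal F$, and all the claims follow.

3) The two bounds in (3b) coincide in each strictly active coordinate, so $a_i^{\mathsf T}(b_i+W_iP_i[x_i]-P_i[x_{i+1}])=0$. By (5), every $P\in\mathcal F$ therefore satisfies $v_i^{\mathsf T}\mathbf{x}_i=\delta_i$ for $i\in\mathbb{I}_{L-2}$, and $v_{L-1}^{\mathsf T}\mathbf{x}_{L-1}=g(P)-c_0$. Substituting these into the constraints of (7) and into the identity $J_i=q_i(P)+(v_i^{\mathsf T}\mathbf{x}_i-\delta_i)^2$ gives (8). □

**Iterative Algorithm, Soundness and Tightness.** Algorithm 1 below is Algorithm 2 of (Lan, Zheng, and Lomuscio 2023), written in terms of the targets $t_k=\delta_{L-1}^{(k)}+c_0$.

> **Algorithm 1:** `IterSDP`
>
> **Input:** a verification instance, $\{\delta_i\}_{i=0}^{L-2}$, $\alpha>0$ and $\varepsilon\ge0$.
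>
> **Initialise:** $t_1\leftarrow\gamma^*_{\text{LayerSDP}}$.
>
> **for** $k=1,2,\ldots$ **do**
>
> 1. Solve (7) with $\delta_{L-1}=t_k-c_0$. Let $\gamma^{*(k)}_{\text{auxSDP}}$ be its value and $P^{(k)}$ any minimiser.
> 2. Set $\gamma^{(k)}_{\text{iter}}\leftarrow v_{L-1}^{\mathsf T}\mathbf{x}^{(k)}_{L-1}+c_0$ and $t_{k+1}\leftarrow t_k+\sqrt{\gamma^{*(k)}_{\text{auxSDP}}}$.
> 3. If $\gamma^{*(k)}_{\text{auxSDP}}\le\varepsilon$, stop and output $\gamma^{(k)}_{\text{iter}}$.

By Lemma 1, $\gamma^{(k)}_{\text{iter}}=g(P^{(k)})$. We can now prove their Theorem 5. We write $\Delta:=\gamma^*_{\text{ncvxSDP}}-\gamma^*_{\text{LayerSDP}}$.

**Theorem 2.** *For every feasible verification instance, Algorithm 1 is well defined. The sequence $\{\gamma^{(k)}_{\text{iter}}\}$ is non-decreasing and satisfies*

$$\gamma^*_{\text{LayerSDP}}\le\gamma^{(k)}_{\text{iter}}\le\gamma^*_{\text{ncvxSDP}}.$$

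*If $\varepsilon=0$, then either the algorithm stops with output $\gamma^*_{\text{ncvxSDP}}$, or the sequence is infinite and converges to $\gamma^*_{\text{ncvxSDP}}$.*

*Proof.* Suppose that $t_k\le\gamma^*_{\text{ncvxSDP}}$, as holds for $k=1$. Then $P^\star$ is feasible for (8) with $t=t_k$, so a minimiser $P^{(k)}$ exists by compactness. Comparing it with $P^\star$, whose residual is zero, gives

$$\big(\gamma^{(k)}_{\text{iter}}-t_k\big)^2+R(P^{(k)})=(t_{k+1}-t_k)^2\le\big(\gamma^*_{\text{ncvxSDP}}-t_k\big)^2.\tag{9}$$

The three differences are non-negative, by the constraint in (8), the update rule and our supposition, respectively. Since $R\ge0$, taking square roots yields

$$t_k\le\gamma^{(k)}_{\text{iter}}\le t_{k+1}\le\gamma^*_{\text{ncvxSDP}}.\tag{10}$$

By induction, every iteration is well defined and satisfies (10). This proves monotonicity and both bounds, and settles the case $\Delta=0$.

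Now let $\Delta>0$ and $\varepsilon=0$, and fix $\theta\in[\gamma^*_{\text{LayerSDP}},\gamma^*_{\text{ncvxSDP}})$. The non-empty compact set $\{P\in\mathcal F:g(P)\le\theta\}$ contains no feasible point of (6), so $R$ has a minimum $\rho(\theta)>0$ on it. By (9), an iteration with $\gamma^{(k)}_{\text{iter}}\le\theta$ raises the target by at least $\sqrt{\rho(\theta)}$, and in particular does not stop the algorithm. By (10), the target rises by at most $\Delta$ in total. Hence there are at most $\Delta/\sqrt{\rho(\theta)}$ such iterations, after which the sequence enters $(\theta,\gamma^*_{\text{ncvxSDP}}]$ and stays there. As $\theta$ can be arbitrarily close to $\gamma^*_{\text{ncvxSDP}}$, the last claim follows. □

**Iteration Complexity.** Lan, Zheng, and Lomuscio (2023) also report finite convergence in experiments and ask for a bound on the number of iterations. Exact finite termination at $\varepsilon=0$ is not part of their theorem, and we do not claim it. The proof above does give instance-dependent bounds for their other two stopping rules: a positive tolerance and a positive lower bound.

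**Corollary 3.** *Algorithm 1 has the following properties.*

1) *If $\varepsilon>0$, it stops within $1+\Delta/\sqrt{\varepsilon}$ iterations.*

2) *If $\varepsilon=0$ and $\gamma^*_{\text{LayerSDP}}\le0<\gamma^*_{\text{ncvxSDP}}$, it finds $\gamma^{(k)}_{\text{iter}}>0$, and so certifies $\gamma^*>0$, within $1+\Delta/\sqrt{\rho(0)}$ iterations.*

*Proof.* For 1), each iteration that does not stop raises the target by more than $\sqrt\varepsilon$, and the total rise is at most $\Delta$. For 2), take $\theta=0$ in the proof of Theorem 2. □

## Conclusions

We proved the soundness and tightness of `IterSDP` directly from the definitions. Once the auxiliary objective is written in Morrison's form, inequality (9) gives both bounds, monotonicity and convergence. The argument holds for every positive weight $\alpha$ and every choice of minimisers, and it needs neither duality nor strict feasibility. The network enters only through Lemma 1, so the proof is unchanged when further valid linear cuts, such as those of Lan, Zheng, and Lomuscio (2022), are added to $\mathcal F$.

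## References

Batten, B.; Kouvaros, P.; Lomuscio, A.; and Zheng, Y. 2021. Efficient neural network verification via layer-based semidefinite relaxations and linear cuts. In *International Joint Conference on Artificial Intelligence (IJCAI21)*, 2184–2190.

Ehlers, R. 2017. Formal verification of piece-wise linear feed-forward neural networks. In *International Symposium on Automated Technology for Verification and Analysis (ATVA17)*, 269–286.

Fiacco, A. V.; and McCormick, G. P. 1968. *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*. Wiley.

Kowalik, J.; Osborne, M. R.; and Ryan, D. M. 1969. A new method for constrained optimization problems. *Operations Research*, 17(6): 973–983.

Lan, J.; Zheng, Y.; and Lomuscio, A. 2022. Tight neural network verification via semidefinite relaxations and linear reformulations. In *AAAI Conference on Artificial Intelligence (AAAI22)*, 7272–7280.

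Lan, J.; Zheng, Y.; and Lomuscio, A. 2023. Iteratively enhanced semidefinite relaxations for efficient neural network verification. In *AAAI Conference on Artificial Intelligence (AAAI23)*, 14937–14945.

Luo, H.; Bai, X.; and Peng, J. 2019. Enhancing semidefinite relaxation for quadratically constrained quadratic programming via penalty methods. *Journal of Optimization Theory and Applications*, 180(3): 964–992.

Ma, Z.; and Sojoudi, S. 2020. Strengthened SDP verification of neural network robustness via non-convex cuts. *arXiv preprint arXiv:2010.08603*.

Morrison, D. D. 1968. Optimization by least squares. *SIAM Journal on Numerical Analysis*, 5(1): 83–88.

Raghunathan, A.; Steinhardt, J.; and Liang, P. 2018. Semidefinite relaxations for certifying robustness to adversarial examples. In *Advances in Neural Information Processing Systems (NeurIPS18)*, 10877–10887.
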